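# A Sharp Kantorovich Theorem in Hilbert Space and the Exact Order of Wang's Three-Step Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang's three-step method for nonlinear equations was introduced as an eighth-order scheme, and was recently analyzed by Argyros, John and Regmi using only the first derivative. We sharpen their local and semi-local theorems under the same continuity conditions, and then study the Lipschitz case in detail. Let $L$ be the affine invariant Lipschitz constant of the derivative, and let $\eta$ bound the first Newton step. In Hilbert spaces the method converges if $L\eta\le1/2$. This constant and our error bound are optimal. In every Banach space it converges if $L\eta\le0.49$, whereas the earlier criterion, used with the constant $L$, fails for $L\eta\ge0.2$. The gap between the two settings is real: in a suitable finite-dimensional normed space the method breaks down although $L\eta<1/2$. We also prove order six at a simple solution when the derivative is Lipschitz. A quadratic system in the plane shows that six cannot be increased.

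**Keywords:** nonlinear equations; iterative methods; Kantorovich condition; convergence order; unitary dilation

## 1. Introduction

Many models in science and engineering lead to an equation
$$F(x)=0,$$
where $F:Q\subset Q_1\to Q_2$ is Fréchet differentiable, $Q_1,Q_2$ are real Banach spaces, and $Q$ is open and convex. We write $S(x,r)$ and $S[x,r]$ for open and closed balls. Integrals of $F'$ along segments are taken in the weak sense.

Such equations are normally solved by iteration, and the benchmark is Newton's method. By Kantorovich's theorem [1–3], it converges when $L\eta\le1/2$, where $\eta$ bounds its first step and $L$ is a Lipschitz constant of $F'(x_0)^{-1}F'$. The same condition suffices for the two-step Newton method with a frozen derivative (see [4,5]). For more elaborate schemes, the known conditions are often much more restrictive. Their orders are usually found by Taylor expansion, although some recent analyses avoid this [6].

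We consider the method of Wang [7]. Put $W_j(t)=1+t+c_jt^2$, with $c_1=5/4$ and $c_2=3/2$. For $n=0,1,2,\dots$,
$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
A_n&=F'(x_n)^{-1}(F'(x_n)-F'(y_n)),\\
z_n&=y_n-W_1(A_n)F'(x_n)^{-1}F(y_n),\\
x_{n+1}&=z_n-W_2(A_n)F'(x_n)^{-1}F(z_n).
\end{aligned}\tag{1}
$$
Order eight is stated in [7] for smooth systems. The closest work to ours is that of Argyros, John and Regmi [8], who proved local and semi-local theorems for (1) in Banach spaces. We know of no stronger results for this method.

The equation $x^2/2=0$ with $x_0=1$ indicates what is left open. Here $L\eta=1/2$, far outside the range of [8]. Nevertheless,
$$y_n=\tfrac12x_n,\qquad z_n=\tfrac{35}{128}x_n,\qquad x_n=\vartheta_*^n,\qquad \vartheta_*=\tfrac{53305}{262144}=0.20334\ldots\tag{2}$$
Our main result, Theorem 3, shows that this example is the worst case in every Hilbert space. The usual majorant argument does not give this, because $c_j>1$ produces residual terms of both signs. Indeed, Theorem 4 shows that the statement is false in general Banach spaces.

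When $F'$ is controlled by a single Lipschitz constant $L$, the results compare as follows.

| | Reference [8] | This paper |
|---|---|---|
| Semi-local condition, Hilbert spaces | fails for $L\eta\ge0.2$ | $L\eta\le1/2$ (optimal) |
| Semi-local condition, Banach spaces | fails for $L\eta\ge0.2$ | $L\eta\le0.49$ ($1/2$ is false) |
| Local radius | $0.305/L$ | $0.405/L$ |
| Order of the local error bound | 4 | 6 (optimal) |

Section 2 treats local convergence and Section 3 semi-local convergence. Examples are given in Section 4 and conclusions in Section 5.

## 2. Local Convergence

Let $x^*\in Q$ solve $F(x)=0$, and let $M=[0,\infty)$. Suppose:

**(C₁)** The functions $w_0,w:M\to M$ are continuous and non-decreasing, and $w_0<1$ on $[0,\rho_0)$ for some $\rho_0>0$.

**(C₂)** There is an invertible $\mathscr B\in\mathscr L(Q_1,Q_2)$ such that, for $u,v\in S(x^*,\rho_0)\cap Q$,
$$\|\mathscr B^{-1}(F'(u)-\mathscr B)\|\le w_0(\|u-x^*\|),\qquad \|\mathscr B^{-1}(F'(u)-F'(v))\|\le w(\|u-v\|).$$

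These are the continuity conditions of [8]. Define
$$\Omega(t,s)=\min\{w(t+s),\,w_0(t)+w_0(s)\},\qquad K(t,s)=s\int_0^1\Omega(t,\theta s)\,d\theta,$$
$$J(t)=t\int_0^1\min\{w((1-\theta)t),\,w_0(t)+w_0(\theta t)\}\,d\theta .$$
For $t<\rho_0$, put $D=1-w_0(t)$ and define functions of $t$ by
$$
\begin{aligned}
e_1&=J(t)/D,\qquad a=\Omega(t,e_1)/D,\\
e_2&=\big[(1+\tfrac54a)J(e_1)+(\tfrac14a+\tfrac54a^2)K(t,e_1)\big]/D,\\
e_3&=\big[(1+\tfrac32a)K(e_1,e_2)+(\tfrac12a+\tfrac32a^2)K(t,e_2)\big]/D.
\end{aligned}
$$
Each quotient $e_i(t)/t$ is non-decreasing. The last condition is:

**(C₃)** For some $r\in(0,\rho_0]$ we have $S(x^*,r)\subset Q$, and $e_1(t)\le t$, $e_2(t)\le t$, $e_3(t)<t$ for $0<t<r$.

Method (1) is affine invariant, so we may take $\mathscr B=I$ and $x^*=0$. For $u,v\in S(0,r)$, (C₂) gives $\|F'(u)-F'(v)\|\le\Omega(\|u\|,\|v\|)$. Integration from $0$ gives
$$\|F'(u)u-F(u)\|\le J(\|u\|),\qquad\|F'(u)v-F(v)\|\le K(\|u\|,\|v\|).$$

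Consider one iteration $x\mapsto y,z,x_+$ with $t=\|x\|<r$. By the Banach lemma, $\Gamma=F'(x)^{-1}$ exists and $\|\Gamma\|\le1/D$. Hence $\|y\|\le e_1$ and $\|A\|\le a$. For $q\in S(0,r)$ put
$$f=\Gamma(F'(y)q-F(q)),\qquad g=\Gamma(F(q)-F'(x)q).$$
Then $\Gamma F(q)=q+g$ and $Aq=-f-g$. Substitution yields the identity
$$q-W_j(A)\Gamma F(q)=(I+c_jA)f+\big((c_j-1)A-c_jA^2\big)g.\tag{3}$$
With $q=y$, $j=1$, it gives $\|z\|\le e_2$. With $q=z$, $j=2$, it gives $\|x_+\|\le e_3$. By induction, the error contracts at every step by at least the factor $e_3(\|x_0\|)/\|x_0\|<1$.

If $w_0(t)+w(t)=O(t^p)$ as $t\to0$, with $0<p\le1$, then $e_1=O(t^{1+p})$ and $a=O(t^p)$. Since $p(1+p)\le2p$,
$$e_2=O\big(e_1(e_1^p+t^{2p})\big)=O(t^{(1+p)^2}),\qquad e_3=O\big(e_2(e_1^p+t^{2p})\big)=O(t^{(1+p)(1+2p)}).$$
We have proved:

**Theorem 1.** *Under (C₁)–(C₃), for every $x_0\in S(x^*,r)$ method (1) is well defined, stays in $S(x^*,r)$ and converges to $x^*$, with*
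$$\|x_{n+1}-x^*\|\le e_3(\|x_n-x^*\|).$$
*If $w_0(t)+w(t)=O(t^p)$ with $0<p\le1$, the Q-order is at least $(1+p)(1+2p)$. In the Lipschitz case it is at least six.*

**Remark 1.** Theorem 1 contains Theorem 1 of [8]. If $e_1,e_2\le t$, then $J(e_1)\le aDe_1$ and $K(e_1,e_2)\le aDe_2$. Also $Ds+K(t,s)\le s(1+\int_0^1w_0(\theta s)d\theta)$. Therefore
$$e_{j+1}\le\frac{a(1+c_ja)}{D}\Big(1+\int_0^1w_0(\theta e_j)\,d\theta\Big)e_j,\qquad j=1,2.$$
Let $g_1,g_2,g_3$ be the functions of [8]. Clearly $e_1\le tg_1$, and the right side above is at most the last of the three summands of $tg_{j+1}(t)$. So $e_i(t)\le tg_i(t)$ within the radius of [8], and that radius satisfies (C₃).

The order in Theorem 1 cannot be raised.

**Proposition 1.**

*(i) For $0<p<1$ and $F(x)=x+|x|^px/(1+p)$ on $\mathbb R$, the quotient $|x_1|/|x_0|^{(1+p)(1+2p)}$ has a positive limit as $x_0\to0$.*

*(ii) Let $F(x)=x+\bar x^2$ on $\mathbb C=\mathbb R^2$, and fix $\theta$ with $\sin6\theta\ne0$. For $x_0=\rho e^{i\theta}$ with $\rho>0$ small, $x_n\to0$, and $|x_{n+1}|/|x_n|^6$ stays between two positive constants.*

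**Proof.** (i) We have $y\sim\frac p{1+p}|x|^px$. The term of (3) containing $g$ is $O(|x|^{2p}|q|)=o(|y|^p|q|)$. Hence $z\sim\frac p{1+p}|y|^py$ and $x_+\sim|y|^pz$.

(ii) Write $[u,v]=\overline{uv}$ and $x=\rho e^{i\theta}$. Then $y=[x,x]+O(\rho^3)$ and $A=2[x,\cdot]+O(\rho^2)$. In (3), $f=\Gamma(2[y,q]-[q,q])$ and $g=\Gamma([q,q]-2[x,q])$. Thus
$$
\begin{aligned}
z&=[y,y]-[x,[x,y]]+O(\rho^5)=x^4-\rho^2\bar x^2+O(\rho^5),\\
x_+&=2[y,z]-2[x,[x,z]]+O(\rho^7)=-8i\sin(3\theta)\rho^5x+O(\rho^7).
\end{aligned}
$$
While $|\sin6\theta|\ge\delta$, we have $|\sin3\theta|\ge\delta/2$, and the argument changes by $\pm\pi/2+O(\rho/\delta)$. A rotation by $\pi/2$ preserves $|\sin6\theta|$, and the accumulated error is $O(|x_0|/\delta)$. So $|\sin6\theta|$ stays bounded away from zero along the sequence if $|x_0|$ is small. $\square$

Part (ii) shows that the order eight stated in [7] does not hold for general systems. For scalar equations, the leading terms displayed in the proof cancel.

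## 3. Semi-Local Convergence

We begin with general continuity conditions and then pass to the Lipschitz case. Put
$$E_j(t)=1-(1-t)W_j(t)=(1-c_j)t^2+c_jt^3,\qquad \bar E_j(t)=(c_j-1)t^2+c_jt^3 .$$
Suppose:

**(H₁)** The functions $\gamma_0,\gamma:M\to M$ are continuous and non-decreasing, and $\gamma_0<1$ on $[0,R)$ for some $R>0$. There is an invertible $\mathscr B$ such that, for $u,v\in S(x_0,R)\cap Q$,
$$\|\mathscr B^{-1}(F'(u)-\mathscr B)\|\le\gamma_0(\|u-x_0\|),\qquad\|\mathscr B^{-1}(F'(u)-F'(v))\|\le\gamma(\|u-v\|).$$

Let $\Phi(t)=\int_0^t\gamma$, $\alpha_0=0$ and $\eta_0\ge\|F'(x_0)^{-1}F(x_0)\|$. With $D_n=1-\gamma_0(\alpha_n)$ and $\beta_n=\alpha_n+\eta_n$, define
$$
\begin{aligned}
a_n&=\min\{\gamma(\eta_n),\gamma_0(\alpha_n)+\gamma_0(\beta_n)\}/D_n,\qquad b_n=W_1(a_n)\Phi(\eta_n)/D_n,\\
\mu_n&=\min\Big\{\bar E_1(a_n)\Phi(\eta_n)+\Phi(b_n),\ \ \Phi(\eta_n)+b_n+\int_0^{b_n}\gamma_0(\beta_n+t)\,dt\Big\},\\
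d_n&=W_2(a_n)\mu_n/D_n,\qquad \alpha_{n+1}=\beta_n+b_n+d_n,\\
\delta_{n+1}&=\min\Big\{\bar E_2(a_n)\mu_n+\int_0^{d_n}\gamma(b_n+t)\,dt,\ \ \Phi(\alpha_{n+1}-\alpha_n)+(1+\gamma_0(\alpha_n))(b_n+d_n)\Big\},\\
\eta_{n+1}&=\delta_{n+1}/D_{n+1}.
\end{aligned}\tag{4}
$$

**(H₂)** We have $R^*:=\sup_n\alpha_n<R$ and $S[x_0,R^*]\subset Q$.

Take $\mathscr B=I$ and write $x,y,z,x_+$ for $x_n,y_n,z_n,x_{n+1}$. Let $\Gamma=F'(x)^{-1}$ and $\tilde A=(F'(x)-F'(y))\Gamma$. Then $F'(y)W_j(A_n)\Gamma=I-E_j(\tilde A)$, so
$$
\begin{aligned}
F(z)&=E_1(\tilde A)F(y)+\mathcal R_1,&\mathcal R_1&=\int_0^1\big(F'(y+\theta(z-y))-F'(y)\big)(z-y)\,d\theta,\\
F(x_+)&=E_2(\tilde A)F(z)+\mathcal R_2,&\mathcal R_2&=\int_0^1\big(F'(z+\theta(x_+-z))-F'(y)\big)(x_+-z)\,d\theta.
\end{aligned}\tag{5}
$$
Assume $\|x-x_0\|\le\alpha_n$ and $\|y-x\|\le\eta_n$. Then $\|\Gamma\|\le1/D_n$, both $\|A_n\|$ and $\|\tilde A\|$ are at most $a_n$, and $\|F(y)\|\le\Phi(\eta_n)$. We obtain in turn
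$$\|z-y\|\le b_n,\quad\|F(z)\|\le\mu_n,\quad\|x_+-z\|\le d_n,\quad\|F(x_+)\|\le\delta_{n+1}.$$
The first entries in the minima for $\mu_n$ and $\delta_{n+1}$ come from (5). The second entries come, as in [8], from
$$F(z)=F(y)+(F(z)-F(y)),\qquad F(x_+)=[F(x_+)-F(x)-F'(x)(x_+-x)]+F'(x)(x_+-y).$$
This closes the induction and gives $\|x_{n+1}-x_n\|\le\alpha_{n+1}-\alpha_n$. Since $\delta_n\le\eta_n\to0$, the limit of the iterates is a solution. Thus:

**Theorem 2.** *Under (H₁) and (H₂), method (1) is well defined and converges to a solution $x^*\in S[x_0,R^*]$, with $\|x_n-x^*\|\le R^*-\alpha_n$.*

**Remark 2.** Keeping only the second entries for $\mu_n$ and $\delta_{n+1}$ gives the majorizing sequence of [8]. All expressions in (4) are monotone, so our increments are never larger. Hence Theorem 2 contains Theorem 2 of [8].

For $\gamma_0(t)=\gamma(t)=Lt$ and $L\eta_0=0.2$, the sequence of [8] has $L\beta_1=0.471\ldots$ and $L\beta_2=1.29\ldots>1$. By monotonicity, its criterion fails whenever $L\eta_0\ge0.2$.

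**The Lipschitz case.** Let $h=1/2$ if $Q_1$ is a Hilbert space, and $h=0.49$ otherwise. Suppose:

**(H₃)** The operator $F'(x_0)$ is invertible, $\eta>0$, $\|F'(x_0)^{-1}F(x_0)\|\le\eta$, and $S[x_0,\eta/h]\subset Q$.

**(H₄)** We have $\|F'(x_0)^{-1}(F'(u)-F'(v))\|\le L\|u-v\|$ on $S[x_0,\eta/h]$, and $L\eta\le h$.

Define
$$P(t)=W_1(t)+W_2(t)E_1(t)=1+t+t^2+t^3+\tfrac78t^4+\tfrac{15}8t^5,$$
$$\bar b=\tfrac12h^2W_1(h),\qquad k=\tfrac12h^2P(h)+\tfrac12\bar b^2W_2(h),\qquad\vartheta=1-h-k.$$
For $h=1/2$ we get $\bar b=29/128$ and $\vartheta=\vartheta_*$. For $h=0.49$ we get $\bar b=0.214904\ldots$, $k=0.276959\ldots$ and $\vartheta=0.233040\ldots$

Call $(x,\rho)$ *admissible* if $S[x,\rho]\subset Q$, $F'(x)$ is invertible, $\|F'(x)^{-1}F(x)\|\le h\rho$, and $F'(x)^{-1}F'$ is $(1/\rho)$-Lipschitz on $S[x,\rho]$. The pair $(x_0,\eta/h)$ is admissible. We shall prove the following:
$$\text{if }(x,\rho)\text{ is admissible, then so is }(x_+,\vartheta\rho),\text{ and }S[x_+,\vartheta\rho]\subset S[x,\rho].\tag{6}$$

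*Step 1: reduction.* Renormalizing at the current iterate, as in [2], we may assume $x=0$, $\rho=1$ and $F'(0)=I$. Then
$$\|y\|\le h,\qquad\tilde A=A,\qquad\|A\|\le h,\qquad F'(y)=I-A,\qquad\|F(y)\|\le h^2/2.$$
Put $b=\|z-y\|\le\bar b$ and $d=\|x_+-z\|$. We have $\|\mathcal R_1\|\le b^2/2$, and (5) gives
$$x_+-y=-P(A)F(y)-W_2(A)\mathcal R_1.\tag{7}$$
Hence $\|x_+-y\|\le k$ and $\|x_+\|\le1-\vartheta$. This proves the inclusion in (6). It also gives
$$\|F'(x_+)^{-1}\|\le\frac1\vartheta,\qquad\|F'(x_+)^{-1}F'(y)\|\le1+\frac k\vartheta=\frac{1-h}\vartheta.$$
The first bound supplies the required Lipschitz constant. By the second, it remains to prove
$$N:=(1-h)\|(I-A)^{-1}F(x_+)\|\le h\vartheta^2.\tag{8}$$
Let $V(t)=E_2(t)/(1-t)$. By (5),
$$N\le(1-h)\|V(A)F(z)\|+\|\mathcal R_2\|,\qquad\|\mathcal R_2\|\le\tfrac12d\,(b+\|x_+-y\|).\tag{9}$$

*Step 2: Banach spaces.* We have $V(A)F(z)=V(A)E_1(A)F(y)+V(A)\mathcal R_1$, where
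$$V(t)E_1(t)=\frac1{1-t}-P(t)=\tfrac18t^4-\tfrac78t^5+\sum_{j\ge6}t^j,\qquad V(t)=-\tfrac12t^2+\sum_{j\ge3}t^j.$$
The only negative coefficient of $P-W_1$ is that of $-t^2/4$. So (7) gives $d\le k-\bar b+h^4/4$. Therefore
$$N\le\Big[(1-h)\frac{h^4+7h^5}8+h^6\Big]\frac{h^2}2+\Big[(1-h)\frac{h^2}2+h^3\Big]\frac{\bar b^2}2+\frac{\bar b+k}2\Big(k-\bar b+\frac{h^4}4\Big).$$
For $h=0.49$ the three terms are less than $0.00362$, $0.00414$ and $0.01881$. Their sum is less than $0.0266<h\vartheta^2$, which proves (8).

*Step 3: two inequalities in Hilbert space.* We use Sz.-Nagy's theorem [9]: every contraction $T$ on a complex Hilbert space has a unitary $U$ on a larger space such that $T^j$ is the compression of $U^j$ for all $j\ge0$. By the spectral theorem, each unit vector $v$ then has a probability measure $\mu$ on the unit circle with
$$\|\varphi(T)v\|^2\le\int|\varphi|^2\,d\mu$$
for all $\varphi$ holomorphic near the closed disc. We apply this to the complexification of $T=2A$. For $|\zeta|=1$ and $\sigma=|1-\zeta|^2\in[0,4]$,
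$$
\begin{aligned}
|16W_1(\zeta/2)|^2&=841-168\sigma-80\sigma(4-\sigma),&|32E_1(\zeta/2)|^2&=9+10\sigma,\\
|8W_2(\zeta/2)|^2&=225-\sigma(140-24\sigma),&|8V(\zeta/2)|^2&=1+\frac{4\sigma}{1+2\sigma}.
\end{aligned}
$$
Note that $(140-24\sigma)(1+2\sigma)\ge140$ on $[0,4]$. Hence, for $\|v\|=1$,
$$\|16W_1(A)v\|^2+\tfrac{145}9\|32E_1(A)v\|^2\le986,\qquad\|8W_2(A)v\|^2+35\|8V(A)v\|^2\le260.$$
Since $986=29^2+\frac{145}9\cdot3^2$ and $260=15^2+35$, the Cauchy–Schwarz inequality gives, for every $v$,
$$\|E_1(A)v\|+\tfrac3{10}\|W_1(A)v\|\le\tfrac{51}{80}\|v\|,\qquad\tfrac12\|V(A)v\|+\tfrac3{14}\|W_2(A)v\|\le\tfrac{13}{28}\|v\|.\tag{10}$$
In other words, a large residual forces a short step.

*Step 4: proof of (8) in Hilbert space.* We have $\|F(y)\|\le1/8$ and $\|E_1(A)\|\le7/32$. By (5) and (10),
$$\|F(z)\|\le m(b):=\min\Big\{\frac7{256},\ \frac{51}{640}-\frac{3b}{10}\Big\}+\frac{b^2}2 .$$
The function $m$ increases on $[0,b_*]$, where $b_*=67/384$. It decreases on $[b_*,\bar b]$, where $0.037<m<0.0426$. From (9) and (10),
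$$N\le\tfrac{13}{28}m+(b-\tfrac3{14})d+\tfrac12d^2,\qquad0\le d\le\tfrac{15}8m.$$
The right side is convex in $d$. Therefore
$$N\le\max\{\tfrac{13}{28}m(b),\Psi(b)\},\qquad\Psi=\tfrac1{16}m+\tfrac{15}8bm+\tfrac{225}{128}m^2.$$
The function $\Psi$ increases on $[0,b_*]$. On $[b_*,\bar b]$ it is convex, because
$$\Psi''=\tfrac1{16}+\tfrac{15}8(3b-\tfrac35)+\tfrac{225}{64}(m+m'^2)\ge0.0625-0.144+0.13>0.$$
Both $\frac{13}{28}m$ and $\Psi(b_*)$ are less than $0.02$. Finally, $m(\bar b)=\frac12(35/128)^2$, and substitution gives $\Psi(\bar b)=\vartheta_*^2/2=0.02067\ldots$ This proves (8), and with it (6).

*Step 5: passage to the limit.* By (6), the balls $S[x_n,\vartheta^n\eta/h]$ are nested, so they shrink to a point $x^*$. Moreover,
$$\|F'(x_0)^{-1}F(x_n)\|\le\|F'(x_0)^{-1}F'(x_n)\|\,\eta\vartheta^n\le2\eta\vartheta^n,$$
so $F(x^*)=0$.

Any solution in $S[x_0,\eta/h]$, at distance $t$ from $x_0$, satisfies $t\le\eta+Lt^2/2$. If $L\eta<1/2$, this excludes $t=\eta/h$. Then $x^*$ is an interior point and $Lt<1$, so $F'(x^*)$ is invertible. Theorem 1 now applies near $x^*$ with $p=1$. We have reached the main result.

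**Theorem 3.** *Assume (H₃) and (H₄). Then method (1) is well defined, stays in $S[x_0,\eta/h]$, and converges to a solution $x^*$. Precisely:*

*(i) If $Q_1$ is a Hilbert space and $L\eta\le1/2$, then $\|x_n-x^*\|\le2\eta\,\vartheta_*^n$.*

*(ii) If $Q_1$ is any Banach space and $L\eta\le0.49$, then $\|x_n-x^*\|\le(\eta/0.49)(0.2331)^n$.*

*In both cases, the Q-order is at least six if $L\eta<1/2$.*

Part (i) is optimal. Example (2) attains the error bound for every $n$. For $\varepsilon>0$, the equation $x^2/2+\varepsilon=0$ with $x_0=1$ has $L\eta=1/2+\varepsilon$ and no solution.

For completeness, we record the classical uniqueness statement.

**Proposition 2.** *Under (H₃) and (H₄), $x^*$ is the only solution in $S[x_0,\eta/h]$.*

**Proof.** The open segment joining two distinct solutions lies in the open ball. This follows from strict convexity when $h=1/2$, and from Step 5 when $h=0.49$. On the open ball, the derivative of $x-F'(x_0)^{-1}F(x)$ has norm less than one. So this map cannot fix both endpoints. $\square$

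**Failure of Kantorovich's condition in Banach spaces.** The constant $0.49$ in Theorem 3 cannot be replaced by $1/2$.

**Theorem 4.** *There exist a finite-dimensional normed space $X$, a map $F:X\to X$ and a point $x_0$ such that $F'(x_0)=I$, $F'$ is $1$-Lipschitz on $X$, and $\|F(x_0)\|<1/2$, but method (1) reaches an iterate at which $F\ne0$ and $F'$ is singular.*

The proof first constructs problems whose steps are much longer than those in (2). It then couples them to (2). Expanding Newton iterates over trees is a known device [10,11]. Identity (12) below is an instance of the invariance of critical binary Galton–Watson trees under reduction [12,13].

**Proof.** *Step 1: an equation on trees.* Let $\mathcal T$ be the set of finite planar binary trees. It consists of the single leaf $\bullet$ and all ordered pairs $(\sigma,\tau)$ of trees. Consider formal series $x=\sum x(\tau)\tau$, with $\|x\|=\sum|x(\tau)|\in[0,\infty]$ and the bilinear product $\sigma\cdot\tau=(\sigma,\tau)$. Put
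$$G(x)=x-\tfrac12\bullet-\tfrac12x\cdot x,\qquad G'(x)v=v-\tfrac12(x\cdot v+v\cdot x).$$
Multiplication increases the number of leaves, so the Neumann series always inverts $G'(x)$. Thus (1), started at $x_0=0$, is well defined on formal series.

The zero $x^*$ of $G$ is given by $x^*(\bullet)=\frac12$ and $x^*((\sigma,\tau))=\frac12x^*(\sigma)x^*(\tau)$. Its total mass is the least nonnegative root of $t=\frac12+\frac12t^2$, namely $1$. We regard $x^*$ as a probability measure on $\mathcal T$.

The smallest number of leaves occurring in the error at least doubles in the Newton substep, and does not decrease in the other two. Hence $x_n\to x^*$ coefficientwise. We claim that
$$\limsup_{n\to\infty}\|x_{n+1}-x_n\|/\vartheta_*^n=\infty.\tag{11}$$

Call $U\subset\mathcal T$ an *ideal* if it contains every pair that has a branch in $U$. Suppose that $x$ vanishes on an ideal $U$ with $x^*(U)=p>0$. Write $\alpha*\beta=(\alpha,\beta)$ for trees, and let $\varnothing$ be a neutral element for $*$. Define the reduced tree $\operatorname{red}\tau$ as follows:

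- $\operatorname{red}\tau=\varnothing$ if $\tau\notin U$;
- $\operatorname{red}(\sigma,\tau)=\operatorname{red}\sigma*\operatorname{red}\tau$ if $\sigma\in U$ or $\tau\in U$;
- $\operatorname{red}\tau=\bullet$ for all remaining $\tau\in U$.

Let $q_\alpha=x^*\{\tau:\operatorname{red}\tau=\alpha\}$. Then
$$q_{(\alpha,\beta)}=\tfrac12q_\alpha q_\beta+(1-p)q_{(\alpha,\beta)},$$
so $q_{(\alpha,\beta)}=q_\alpha q_\beta/(2p)$. Summing over all pairs shows that $q_\bullet=p/2$. By induction,
$$q_\alpha=p\,x^*(\alpha)\qquad(\alpha\in\mathcal T).\tag{12}$$

For sets $Y,Y'$, let $Y*Y'$ consist of all $\alpha*\beta$ and $\beta*\alpha$ with $\alpha\in Y$ and $\beta\in Y'$. Put
$$T_1=\{\varnothing,\bullet\},\quad T_{j+1}=T_1*T_j,\quad Y_0=T_4*T_4,\quad Y_1=T_1*Y_0,\quad Y_2=T_1*Y_1.$$
Say that a series has *type* $Y$ if it is supported on $\operatorname{red}^{-1}(Y)$. If $\varnothing\in Y$ and $T_1\subset Y'$, a product of series of types $Y$ and $Y'$ has type $Y*Y'$.

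Since $x$ has type $\{\varnothing\}$, the operator $G'(x)^{-1}$ preserves every type containing $T_1$. Thus $y$ has type $T_1$, and $A$ sends such a type $Y$ to $T_1*Y$. In turn, $G(y)$, $z$, $G(z)$ and $x_+$ have types $T_2$, $T_4$, $Y_0$ and $Y_2$.

The set $Y_2$ contains the branches of its members. Hence $U_+=\{\tau:\operatorname{red}\tau\notin Y_2\}$ is an ideal, and $x_+$ vanishes on it. Ignoring $\varnothing$, we have
$$x^*(T_4)=\tfrac12+\tfrac18+\tfrac1{16}+\tfrac1{32}=\tfrac{23}{32},\qquad x^*(Y_0)=\tfrac12+\tfrac12\big(\tfrac{23}{32}\big)^2=\tfrac{1553}{2048}.$$
Pairing with $\bullet$ on either side takes $Y_0\setminus T_4$ to $Y_1\setminus Y_0$, and takes this set to $Y_2\setminus Y_1$. Each time the mass is halved. So
$$x^*(Y_2)=\tfrac{1553}{2048}+\tfrac{81}{4096}+\tfrac{81}{8192}=\tfrac{6455}{8192}.$$
By (12), $x^*(U_+)=\lambda p$, where $\lambda=1737/8192=0.2120\ldots$

Starting from $U=\mathcal T$, we find that $x_n$ vanishes on a set of mass $\lambda^n$. Coefficientwise convergence then gives $\sum_{j\ge n}\|x_{j+1}-x_j\|\ge\lambda^n$. Since $\lambda>\vartheta_*$, (11) follows.

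*Step 2: truncation.* Discard all trees with more than a fixed number of leaves. This operation respects the product and hence commutes with (1). It yields a map $G$ on a finite-dimensional $\ell^1$ space, with $G'(0)=I$, $\|G(0)\|=1/2$ and $1$-Lipschitz derivative.

For such a map and an index $n\ge1$, put $d=\vartheta_*^n$ and $\Gamma=G'(x_n)^{-1}$. Define
$$v_0=\Gamma G(x_n),\qquad v_{1+i}=A_n^i\Gamma G(y_n),\qquad v_{4+i}=A_n^i\Gamma G(z_n)\qquad(i=0,1,2),$$
and $\kappa=\max_i\|v_i\|/d$. Since $\|x_{n+1}-x_n\|\le8\kappa d$, (11) provides a sequence of truncations and indices along which $\kappa\to\infty$.

Let $\ell$ be a functional of norm one that norms a longest $v_i$. Passing to a subsequence, we may assume that $\ell(v_i)/(\kappa d)\to\omega_i$ for each $i$, with $\max_i|\omega_i|=1$.

*Step 3: one more coordinate.* For $\nu\in\{1/4,1/2\}$ let
$$f(u)=\tfrac12u^2-\tfrac{1-\nu}2\big(\tfrac43-u\big)_+^2,\qquad D=f'(1),\qquad\bar u=1-f(1)/D.$$
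The values of $\bar u$ are $19/30$ and $25/42$. The corresponding values of $1-f'(\bar u)/D$ are $11/150$ and $17/98$, which are distinct.

Fix a smooth $\varphi$ supported in $[-1/4,1/4]$ with $\varphi(0)=1$. For real $s,t$ define
$$H(x,\xi)=d^2\Big[f\big(\tfrac\xi d\big)+\frac{Ds}\kappa\varphi\big(\tfrac\xi d-1\big)\sin\frac{\ell(x-x_n)}d+\frac{Dt}\kappa\varphi\big(\tfrac\xi d-\bar u\big)\sin\frac{\ell(x-y_n)}d\Big].$$
Let $F(x,\xi)=(G(x),H(x,\xi))$. We use the norm $\max\{\|x\|,|\xi|\}$ and the starting point $(0,1)$.

For fixed $s,t$, the last two terms of $H$ have Hessian $O(1/\kappa)$. They are supported where $f''=\nu\le1/2$. So $F'$ is $1$-Lipschitz for large $\kappa$. Also $F'(0,1)=I$ and $\|F(0,1)\|=1/2$.

We have $H=\xi^2/2$ for $\xi\ge4d/3$, and $\frac{35}{128}>\frac43\vartheta_*$. By (2), the $n$th iterate is therefore $(x_n,d)$. At this point,
$$H=d^2f(1),\qquad\partial_\xi H=dD,\qquad\partial_xH=\frac{dDs}\kappa\,\ell.$$

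Let $u_y,u_z,u_+$ be the limits, as $\kappa\to\infty$, of the last coordinates of the next three points divided by $d$. Then $u_y=\bar u+s\omega_0$. We shall only use two cases: either $\omega_0=0$, or $t=0$ and $|s\omega_0|$ is large. In both cases, at the Newton point,
$$\partial_xH=\frac{dD}\kappa(t+o(1))\,\ell,\qquad\partial_\xi H=d\,(f'(u_y)+o(1)).$$
Put $a=1-f'(u_y)/D$, and let $i=1$ or $i=4$ for the second or third substep. Suppose that this substep starts at scaled last coordinate $u$. The scaled last coordinates of its three correction vectors then tend to
$$
\begin{aligned}
k_1&=f(u)/D-s\omega_i,\\
k_2&=ak_1+(s-t)\omega_i-s\omega_{i+1},\\
k_3&=ak_2+(s-t)\omega_{i+1}-s\omega_{i+2}.
\end{aligned}
$$
Subtracting $k_1+k_2+c_jk_3$ from $u$ gives
$$u_z=u_y-W_1(a)\frac{f(u_y)}D+\Lambda_1,\qquad u_+=u_z-W_2(a)\frac{f(u_z)}D+\Lambda_2,\tag{13}$$
where, with $i=3j-2$,
$$\Lambda_j=t\big[(1+c_ja)\omega_i+c_j\omega_{i+1}\big]+s\big[(1-c_j+c_ja)(a\omega_i+\omega_{i+1})+c_j\omega_{i+2}\big].$$

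*Step 4: we can choose $\nu,s,t$ so that $f'(u_+)<0$.* It suffices to make $u_+$ tend to $-\infty$.

If $\omega_0\ne0$, take $t=0$ and let $s\to\infty$. Then $W_j(a)$ and $f(u_y)$ are positive and of exact order $s^2$, while $\Lambda_j=O(s^3)$. By (13), $-u_z$ is positive of exact order $s^4$, and $-u_+$ is positive of exact order $s^{10}$.

If $\omega_0=0$, then $a$ is $11/150$ or $17/98$, and each $\Lambda_j$ is linear in $(s,t)$. Suppose that both forms vanish for both values of $a$. The coefficients of $t$ then force $\omega_1=\omega_2=\omega_4=\omega_5=0$, and those of $s$ force $\omega_3=\omega_6=0$. This contradicts $\max|\omega_i|=1$.

So we can choose $\nu,s,t$ with $(\Lambda_1,\Lambda_2)\ne0$ and $\Lambda_2\le0$. The function $u-W_2(a)f(u)/D$ tends to $-\infty$ as $|u|\to\infty$. Multiplying $(s,t)$ by a positive factor tending to infinity therefore sends $u_+$ to $-\infty$.

*Step 5: the breakdown.* Fix these parameters, and then fix a member of the sequence with $\kappa$ large. Let $F_\theta$, $0\le\theta\le1$, be the map with parameters $(\theta s,\theta t)$. Its iterates up to number $n+1$ exist and depend continuously on $\theta$.

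At iterate $n+1$ we have $\partial_\xi H<0$ for $\theta=1$. For $\theta=0$ we have $\partial_\xi H>0$. Indeed, Theorem 3(i) applied to $f$ at the point $1$, with $L=1/D<1$ and $\eta=f(1)/D<1/2$, gives $u_+>0$, and $f'>0$ on $(0,\infty)$.

By compactness, these facts persist for $F_\theta-\varepsilon F_\theta(0,1)$ when $\varepsilon>0$ is small. This map has the same derivative as $F_\theta$, and its initial residual is $(1-\varepsilon)/2$. By the intermediate value theorem, some $\theta$ gives $\partial_\xi H=0$ at iterate $n+1$. The derivative is singular there.

At that point $f'(\xi/d)=O(1/\kappa)$. So $f(\xi/d)$ is close to $\min f=\frac89(1-1/\nu)<0$, and the point is not a solution. $\square$

## 4. Numerical Examples

**Example 1.** We take the three local test problems of [8], with the functions $w_0(t)=L_0t$ and $w(t)=Lt$ given there:

- (a) $F(x)=(e^{x_1}-1,\ \frac{e-1}2x_2^2+x_2,\ x_3)$ on the unit ball of $\mathbb R^3$;
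- (b) $F(x)=\sin x$ on $\mathbb R$;
- (c) $F(u)(x)=u(x)-7\int_0^1xs\,u(s)^3ds$ on the unit ball of $C[0,1]$.

Here $\Omega(t,s)=L_0(t+s)$, $K(t,s)=L_0s(t+s/2)$ and $J(t)\le Lt^2/2$. In case (c), $J(t)=\frac56L_0t^2$. Since $e_i(t)/t$ is non-decreasing, the last column of Table 1 verifies (C₃).

**Table 1.** Radii of convergence.

| | $L_0$ | $L$ | Radius in [8] | New radius $r$ | Upper bounds for $e_1(r)/r,\ e_2(r)/r,\ e_3(r)/r$ |
|---|---|---|---|---|---|
| (a) | $e-1$ | $e^{1/(e-1)}$ | 0.175791 | 0.232 | 0.35, 0.43, 0.94 |
| (b) | 1 | 1 | 0.305102 | 0.405 | 0.35, 0.43, 0.99 |
| (c) | 10.5 | 21 | 0.024000 | 0.034 | 0.47, 0.53, 0.99 |

By scaling, row (b) gives the radius $0.405/L$ whenever $w_0(t)=w(t)=Lt$.

**Example 2.** For $F(x)=x-x^2/2$ and $x^*=0$ we have $w_0(t)=w(t)=t$. The starting point $x_0=0.44$ gives $x_1=-0.472\ldots$ So no radius above $0.44/L$ can guarantee decreasing errors in this class.

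**Example 3.** On $C[0,1]$ let
$$F(u)(s)=u(s)-1-\lambda\int_0^1\mathcal K(s,t)u(t)^2\,dt,$$
where $\mathcal K$ is continuous and $\int_0^1|\mathcal K(s,t)|\,dt\le1$ for all $s$. At $x_0=0$ we may take $\eta=1$ and $L=2|\lambda|$. Theorem 3 gives convergence of order at least six for $|\lambda|\le0.245$. With $\gamma_0(t)=\gamma(t)=Lt$, the criterion of [8] fails for $|\lambda|\ge0.1$. For $\mathcal K=1$ and $\lambda>0.25$ there is no solution.

## 5. Conclusions

For a Lipschitz derivative, method (1) converges in Hilbert spaces under exactly Kantorovich's condition, with an optimal error bound. Over all Banach spaces, the supremum of the valid constants lies in $[0.49,1/2)$. The order that can be guaranteed for systems is six, even for polynomial equations. Under general continuity conditions, Theorems 1 and 2 contain the convergence theorems of [8].

The exact Banach space constant and the optimal local radius remain undetermined. The proof of Theorem 4 also gives no useful bound on the dimension of the counterexample.
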